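# Optimal Recovery of Orthonormality in Fast Subspace Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fast subspace tracker updates an $N\times L$ basis with $O(NL)$ operations per sample. We determine, as a power of $L$, how many samples it needs to regain orthonormality when $N\ge 2L$ grows as a fixed power of $L$. Our lower bounds cover every tracker in real arithmetic that preserves orthonormality, stays in the span of its initial basis and the data, and runs without singularities near that basis. They apply even to halving the power of an infinitesimal white error. For $N$ proportional to $L$ the optimal exponent is $\omega-2$, where $\omega$ is the exponent of matrix multiplication. For trackers that work in place, such as the Fast Data Projection Method (FDPM), we find a second optimal exponent, which is strictly larger unless both vanish. Both are attained, up to any $\epsilon>0$, by algorithms that become exactly orthonormal from every full-rank start, for signal subspaces and, under a step size limit, for noise subspaces. Since $\omega\le 9/4$, they need $O(L^{1/4+\epsilon})$ and $O(L^{2/5+\epsilon})$ samples. A version without fast matrix products has the same leading cost as FDPM and needs $\lceil (L+1)/2\rceil$ samples.**

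***Index Terms*—Fast adaptive algorithms, lower bounds, matrix multiplication exponent, orthonormality, subspace tracking.**

## I. Introduction

Subspace trackers of complexity $O(NL)$ do not orthonormalize their basis from scratch at each sample. They repair it gradually. Doukopoulos and Moustakides [1] made the speed of this repair a design criterion, and found their FDPM to be the fastest of the schemes they compared. Here we ask how fast any scheme of this complexity can be.

### A. Problem Definition

Given observations $\mathbf y_n\in\mathbb R^N$, the Data Projection Method (DPM) [2] computes

$$\mathbf Q_n=\mathrm{GS}\{(\mathbf I+\nu_n\mathbf y_n\mathbf y_n^t)\mathbf Q_{n-1}\},\tag{1}$$

where GS denotes Gram–Schmidt orthonormalization. We have $\nu_n=\mu_n$ for the signal subspace and $\nu_n=-\mu_n$ for the noise subspace. The step size $\mu_n>0$ may depend on the data. In the noise case we assume $\mu_n\|\mathbf y_n\|^2<1$ throughout. This holds for the normalized step $\bar\mu/\|\mathbf y_n\|^2$ with $\bar\mu<1$.

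A *tracker* is any program that receives $\mathbf U_0\in\mathbb R^{N\times L}$ and returns the entries of an $N\times L$ matrix $\mathbf U_n$ after each sample. It may use arithmetic operations, square roots of positive numbers, comparisons, real constants and unlimited memory. It performs at most $W$ operations per sample, where $W\ge NL$. It has *low complexity* if $W=O(NL)$.

Fix the samples $\mathbf Y=[\mathbf y_1\cdots\mathbf y_T]$, any random choices of the program, and an orthonormal matrix $\mathbf U$. Write $\mathbf U_T=F(\mathbf U_0)$. We use three assumptions.

- **A1)** If $\mathbf U_0$ is orthonormal, so is $F(\mathbf U_0)$.
- **A2)** If $\mathbf U_0$ is orthonormal, the columns of $F(\mathbf U_0)$ lie in the column span of $[\mathbf U_0\ \mathbf Y]$.
- **A3)** The program is defined, and each comparison has a constant outcome, for all $\mathbf U_0$ near $\mathbf U$. If $T\le L/2$, the matrix $[\mathbf U\ \mathbf Y]$ has full column rank.

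A1 is requirement R1 of [1]. A2 prevents the tracker from discarding its estimate and returning a fixed orthonormal matrix. A3 makes $F$ analytic near $\mathbf U$. FDPM and FRANS [3] satisfy all three, with probability one when the data have a joint density. The tracker need not implement (1).

A tracker works *in place* if $\mathbf U_n=F_n(\mathbf U_{n-1})$, where the program $F_n$ may depend on $n$ and on all the data, but not on earlier estimates. For this class we impose A1–A3 on each $F_n$, with its single sample $\mathbf y_n$, along the trajectory that starts at $\mathbf U$. FDPM and FRANS work in place.

Perturb $\mathbf U$ by $\boldsymbol\Delta$. To first order, the orthonormality error $\mathbf U_0^t\mathbf U_0-\mathbf I$ is $\mathcal E=\mathbf U^t\boldsymbol\Delta+\boldsymbol\Delta^t\mathbf U$. The difference $\boldsymbol\Delta-\mathbf U\mathcal E/2$ is tangent to the set of orthonormal matrices, so by A1 it causes no first-order error. The error of $\mathbf U_T$ is therefore, to first order,

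$$\Lambda(\mathcal E)=\mathrm{sym}\{F(\mathbf U)^tF'[\mathbf U\mathcal E]\}.\tag{2}$$

Here $\mathrm{sym}\{\mathbf A\}=(\mathbf A+\mathbf A^t)/2$, and derivatives are taken at $\mathbf U$. The operator $\Lambda$ acts on the symmetric matrices, a space of dimension $d=L(L+1)/2$. If $\boldsymbol\Delta$ is white, then $\mathcal E$ is isotropic in this space, and the *error gain*

$$g=\frac{\mathbb E\|\Lambda(\mathcal E)\|_{\rm F}^2}{\mathbb E\|\mathcal E\|_{\rm F}^2}\tag{3}$$

is the mean of the $d$ squared singular values of $\Lambda$. Our question is the following.

> How many samples does the best low complexity tracker need to reach $g\le 1/2$, and how many to become exactly orthonormal from any full-rank start?

The two tasks turn out to have the same exponent.

### B. Literature Review

In [1, Theorem 3] the error of FDPM is found to decay locally, for small steps and sufficiently random data, at a rate that does not vanish with the step size. The dependence of this rate on $L$ is not examined. Further stable trackers appear in [4], [5]. We know of no earlier bound on the recovery time of the whole low complexity class, and of no tracker in that class shown to recover in $o(L)$ samples.

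Interleaving a few reorthogonalization operations with the updates goes back to DeGroat and Roberts [6] and to Moonen, Van Dooren and Vandewalle [7]. Shah and Detherage [8] analyze random pairwise orthogonalization of a fixed matrix. Triangular rank-one updates are due to Gill, Golub, Murray and Saunders [9], and fast orthogonal factorization to Schönhage [10]. Rebuilding a copy in the background is a standard device for data structures [11]. Our algorithms combine these ingredients.

The closest lower bounds are those of Bürgisser, Karpinski and Lickteig [12]. They showed that several exact problems, including finding an orthogonal basis for a quadratic form, are as hard as matrix multiplication. Such results do not apply to FDPM, which only reduces the error and also changes its basis at every step. Our main contribution is a lower bound for partial progress of this kind. Its proof uses Strassen's extraction of the quadratic part of a program [13], and a projection argument modeled on Schönhage's partial matrix multiplication [14].

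## II. Limits of Fast Orthonormalization

### A. Two Exponents

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. It cannot increase under linear substitutions in the arguments. Let $\varrho(p,m,q)$ be the rank of the matrix multiplication form

$$\mathrm{tr}(\mathbf B^t\mathbf C\mathbf Z),\qquad \mathbf B\in\mathbb R^{m\times q},\ \mathbf C\in\mathbb R^{m\times p},\ \mathbf Z\in\mathbb R^{p\times q}.\tag{4}$$

*Lemma 1:* The function $\varrho$ is symmetric and nondecreasing. It satisfies $\varrho(p,m,q)\le pmq$ and $\varrho(pp',mm',qq')\le\varrho(p,m,q)\varrho(p',m',q')$. For $x,y,z\ge0$ the limit

$$\omega(x,y,z)=\lim_{n\to\infty}\log_n\varrho(\lceil n^x\rceil,\lceil n^y\rceil,\lceil n^z\rceil)$$

exists and lies between $x+y$ and $x+y+z$. It is symmetric, continuous, homogeneous and convex. The corresponding matrix product can be computed in $O(n^{\omega(x,y,z)+\epsilon})$ arithmetic operations for every $\epsilon>0$. The number $\omega=\omega(1,1,1)$ is the same over $\mathbb R$ and $\mathbb C$.

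*Proof:* These facts are standard; see [15] and [16, Chs. 14, 15]. ∎

From now on $L\ge4$ and $N\ge2L$. In asymptotic statements we fix $\kappa\ge1$ and let $L\to\infty$ with $L^\kappa\le N=O(L^\kappa)$. Put $f(s)=\omega(s,\kappa,s)$ and

$$\gamma=f(1)-\kappa-1,\qquad a=\max\{s\in[0,1]:f(s)\le\kappa+1\},\qquad\beta=2-2a.\tag{5}$$

Roughly, $L^\gamma$ is the number of samples whose budget pays for one product $\mathbf U^t\mathbf U$. Likewise, $L^a$ is the width of the widest blocks of columns that can be multiplied within the budget of one sample.

*Lemma 2:* We have $0\le\gamma\le\omega-2$, with $\gamma=\omega-2$ when $\kappa=1$, and

$$\frac{3\gamma}{\omega}\le\beta\le\frac{2\gamma}{1+\gamma}.\tag{6}$$

*Proof:* See Appendix II. ∎

The recent bound $\omega\le9/4$ [17], [18] gives $\gamma\le1/4$ and $4\gamma/3\le\beta\le2/5$. We use it only for these numerical values.

### B. Error Propagation in an Arbitrary Tracker

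For FRANS, the error evolves by a congruence $\mathcal E\mapsto\mathbf H^t\mathcal E\mathbf H$ [1, (30)]. The next theorem shows that every sufficiently cheap computation does the same, with an orthogonal matrix, in all but a small fraction of the error directions. We call an operation *nonlinear* unless it is affine in those operands that depend on $\mathbf U_0$.

*Theorem 1:* Let A1–A3 hold with $1\le T\le L/2$, and let $F$ use at most $S$ nonlinear operations. Suppose that $TL\le K\le L^2$ and

$$\varrho(p,N,q)>2^{13}S\quad\text{whenever }p,q\le L\text{ and }pq>K.\tag{7}$$

Then there is an orthogonal matrix $\mathbf O$ such that the operator $\mathcal E\mapsto\Lambda(\mathcal E)-\mathbf O^t\mathcal E\mathbf O$ has rank at most

$$129\,K\,\bigl(1+\ln(L^2/K)\bigr)^2.$$

*Proof:* See Appendix I. ∎

*Remark 1:* A1 and A2 concern orthonormal inputs only. The tracker may respond to an orthonormality error in any smooth way, even by moving the subspace.

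### C. Lower Bounds on the Recovery Time

*Theorem 2:*

(a) If A1–A3 hold and $g\le1/2$ after $T$ samples, then

$$T\ge2^{-32}\,\frac{\varrho(L,N,L)}{W}.\tag{8}$$

For a low complexity tracker this gives $T=\Omega(L^\gamma)$.

(b) If, in addition, the tracker has low complexity and works in place, then $T\ge L^{\beta-o(1)}$.

(c) Without assuming A1–A3, let the samples be linearly independent. Suppose that $\mathbf U_T$ is orthonormal and lies in the span of $[\mathbf U_0\ \mathbf Y]$ for all $\mathbf U_0$ in a nonempty open set. Then (8) still holds.

*Proof:* See Appendix II. ∎

*Remark 2:* The bounds hold for each admissible data sequence and each outcome of the random choices. Neither favorable statistics nor randomization can help.

## III. Optimal Orthonormalizations of DPM

We now attain both exponents. Gram–Schmidt will be spread over several samples, so the intervening updates must not undo the part already completed.

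### A. The Triangular Update

Table I gives a rank-one update of the kind introduced in [9]. We add a safeguard that keeps it defined for every input. The update costs $4NL+O(N)$ multiplications.

**TABLE I. The update $\mathrm{TRI}(\mathbf U,\mathbf y)$ of $\mathbf U=[\mathbf u_1\cdots\mathbf u_L]$**

| Step | Operation |
|---|---|
| 1 | $\mathbf r=\mathbf U^t\mathbf y$, $\ \delta=2\nu+\nu^2\mathbf y^t\mathbf y$, $\ \vartheta=\frac12\min\{1,(1+\nu\mathbf y^t\mathbf y)^2\}$ |
| 2 | $w=1$, $\ \mathbf x=\nu\mathbf y$. For $j=1,\dots,L$ perform Steps 3–6. |
| 3 | $w'=w+\delta r_j^2$, $\ \mathbf x'=\mathbf x-\delta r_j\mathbf u_j$ |
| 4 | If $w'\le\vartheta$, set $(w',\mathbf x')=(w,\mathbf x)$. |
| 5 | $\mathbf u_j\leftarrow\sqrt{w/w'}\,\bigl(\mathbf u_j+(r_j/w)\mathbf x\bigr)$ |
| 6 | $(w,\mathbf x)\leftarrow(w',\mathbf x')$ |

For $m\le m'$, say that $\mathbf U$ has property $\mathcal P(m,m')$ if the upper left $m\times m'$ block of $\mathbf U^t\mathbf U-\mathbf I$ is zero.

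*Lemma 3:* For every $\mathbf U$ we have $\mathrm{TRI}(\mathbf U,\mathbf y)=(\mathbf I+\nu\mathbf y\mathbf y^t)\mathbf U\mathbf H$, where $\mathbf H$ is upper triangular with positive diagonal. The update preserves each property $\mathcal P(m,m')$.

*Proof:* See Appendix III. ∎

### B. The In-Place Algorithm

Divide the columns into consecutive blocks $\mathbf U^{(1)},\mathbf U^{(2)},\dots$ of width $b$, the last possibly narrower. For $i\le j$ define *task* $(i,j)$ by

$$\mathbf U^{(j)}\leftarrow\begin{cases}\mathbf U^{(j)}-\mathbf U^{(i)}\bigl(\mathbf U^{(i)t}\mathbf U^{(j)}\bigr),&i<j,\\ \mathrm{GS}\{\mathbf U^{(j)}\},&i=j.\end{cases}\tag{9}$$

A *sweep* consists of all tasks in the order $(1,1),(1,2),(2,2),(1,3),\dots$, and sweeps are repeated indefinitely. At each sample the algorithm applies TRI and then performs a fixed number of the next tasks.

*Theorem 3:* This algorithm works in place and satisfies A1, A2 and the condition on the program in A3. For all data and every full-rank $\mathbf U_0$, from the end of the first sweep onward $\mathbf U_n$ equals the orthonormal matrix $\mathbf Q_n$ of (1) with $\mathbf Q_0=\mathbf U_0$. If the estimate is overwritten by any full-rank matrix, it is orthonormal again within the duration of two sweeps. The parameters can be chosen as follows.

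(a) With $b=1$ and $L$ tasks per sample, the cost is $6NL+O(N)$ multiplications per sample. Recovery takes at most $\lceil(L+1)/2\rceil$ samples initially and $L+1$ after an overwrite.

(b) For every $\epsilon>0$ there is a choice of $b$, with one task per sample, for which the cost is $O(NL)$ and a sweep lasts $O(L^{\beta+\epsilon})$ samples.

*Proof:* See Appendix III. ∎

### C. The Buffered Algorithm

With additional memory, a single large matrix product can be spread over many samples. We work in cycles of $2\tau$ samples and update the current estimate by TRI throughout.

1. At the start of a cycle, make a copy of the estimate.
2. During the first $\tau$ samples, compute GS of the copy in $\tau$ equal portions, and queue the incoming samples.
3. During the next $\tau$ samples, keep queueing, and apply TRI to the copy for two queued samples at a time.
4. The queue is now empty. Replace the estimate by the copy.

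*Theorem 4:* For every $\epsilon>0$ there is $\tau=O(L^{\gamma+\epsilon})$ for which this tracker has low complexity. It satisfies A1, A2 and the condition on the program in A3. For all data and every full-rank $\mathbf U_0=\mathbf Q_0$, it gives $\mathbf U_n=\mathbf Q_n$ for $n\ge2\tau$.

*Proof:* See Appendix III. ∎

Theorems 2–4 show that $\gamma$ is the optimal exponent for low complexity trackers satisfying A1–A3, and that $\beta$ is the optimal exponent for those that work in place.

### D. Accumulation of Round-Off Errors

As in [1], we model finite precision in an in-place tracker by the linearized recursion

$$\mathcal E_n=\Lambda_n(\mathcal E_{n-1})+\mathcal V_n,\qquad\mathcal E_0=\mathbf 0,\tag{10}$$

where $\Lambda_n$ is the operator (2) of $F_n$. With the data fixed, we take the symmetric matrices $\mathcal V_n$ to be zero mean, uncorrelated and isotropic, with $\mathbb E\|\mathcal V_n\|_{\rm F}^2=\sigma^2$.

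*Theorem 5:* In model (10), every low complexity in-place tracker satisfying A1–A3 has $\mathbb E\|\mathcal E_n\|_{\rm F}^2\ge L^{\beta-o(1)}\sigma^2$ for $n\ge L$. For the algorithm of Theorem 3(b), with sweep length $T=O(L^{\beta+\epsilon})$, the error power is $O(T\sigma^2)$ for all $n$ in the signal case. The same holds in the noise case if $\mu_n\|\mathbf y_n\|^2\le1/(2T)$.

*Proof:* See Appendix III. ∎

## IV. Comparisons

Table II compares the guarantees. The entries for FRANS and FDPM are those of [1].

**TABLE II. Recovery of orthonormality**

| Scheme | In place | Multiplications per sample | Recovery |
|---|---|---|---|
| DPM | yes | $O(NL^2)$ | exact in one sample |
| FRANS | yes | $O(NL)$ | rate of order $\mu$; unstable in the noise case |
| FDPM | yes | about $6NL$ | locally exponential for small $\mu$ |
| Theorem 3(a) | yes | about $6NL$ | exact in $\lceil(L+1)/2\rceil$ samples |
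| Theorem 3(b) | yes | $O(NL)$ | exact in $O(L^{\beta+\epsilon})$ samples, $\beta\le2/5$ |
| Theorem 4 | no | $O(NL)$ | exact in $O(L^{\gamma+\epsilon})$ samples, $\gamma\le1/4$ |

For the rank $L=4$ used in the experiments of [1], Theorem 3(a) gives exact recovery within five samples of an overwrite. Our algorithms also reproduce the individual columns of DPM, whereas FDPM reproduces only their span.

One might hope to make the rate in [1, Theorem 3] independent of $L$ as well as of the step size. Suppose that some low complexity tracker satisfying A1–A3 had $g\le Ce^{-cT}$ for $N=2L$, with $C,c>0$ independent of $L$. Then (8) would give $\varrho(L,L,L)=O(L^2)$, and hence $\omega=2$.

The value of $\omega$ is unknown and may be 2. Our results therefore identify the optimal exponents without proving that they are positive. The constant in (8) and those of fast matrix products make the optimality statements asymptotic, and only Theorem 3(a) is intended for ordinary dimensions. Exact recovery refers to exact arithmetic. We have analyzed finite precision only through (10), and we report no simulations.

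## V. Conclusion

Under A1–A3, halving a small orthonormality error requires, up to a constant factor, as many operations as the rank of a full matrix product. For low complexity trackers with $N$ proportional to $L$, this fixes the optimal recovery exponent at $\omega-2$. Working in place, as FDPM does, raises the exponent to $\beta$, which is strictly larger unless $\omega=2$. In both classes, exact recovery from every full-rank start is possible with the same exponent as halving an infinitesimal error.

## Appendix I: Proof of Theorem 1

We show that the second derivative of $F$ has small rank and contains the form (4), restricted to certain subspaces. Two lemmas remove these restrictions.

Say that a linear space $\mathcal Z\subseteq\mathbb R^{m\times m'}$ *covers* $p\times q$, where $1\le p\le m$ and $1\le q\le m'$, if some map $\mathbf Z\mapsto\mathbf P\mathbf Z\mathbf J$ sends $\mathcal Z$ onto $\mathbb R^{p\times q}$. It then covers all smaller rectangles too.

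*Lemma 4:*

(i) If $\dim\mathcal Z\ge mm'/2$, then $\mathcal Z$ covers $\lceil m/4\rceil\times\lceil m'/4\rceil$.

(ii) If $m=m'=L$ and every covered rectangle has area at most $A>0$, then $\dim\mathcal Z\le A\,(1+\max\{0,\ln(L^2/A)\})$.

*Proof:* Let $\mathcal W_j$ be the space of $j$th columns of those matrices in $\mathcal Z$ whose first $j-1$ columns vanish. Let $q(p)$ count the indices $j$ with $\dim\mathcal W_j\ge p$. Then

$$\dim\mathcal Z=\sum_j\dim\mathcal W_j=\sum_{p=1}^m q(p).$$

Suppose $q(p)\ge1$. A generic $p\times m$ matrix $\mathbf P$ maps each of these $q(p)$ spaces onto $\mathbb R^p$. Let $\mathbf J$ select the corresponding columns. We can prescribe the columns of $\mathbf P\mathbf Z\mathbf J$ from left to right, each time adding an element of $\mathcal Z$ whose earlier columns vanish. Hence $\mathcal Z$ covers $p\times q(p)$.

For (i), take $p=\lceil m/4\rceil$. Then $mm'/2\le mq(p)+m'(p-1)<mq(p)+mm'/4$, so $q(p)>m'/4$.

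For (ii), we have $q(p)\le\min\{L,A/p\}$. The sum is thus at most $\int_0^L\min\{L,A/x\}\,dx$, which gives the bound. ∎

*Lemma 5:* Let $\mathcal K\subseteq\mathbb R^{M\times L}$ have codimension at most $\eta$, and let $\mathcal Z\subseteq\mathbb R^{L\times L}$. Suppose that $\mathrm{tr}(\mathbf B^t\mathbf C\mathbf Z)$ has rank at most $r$ on $\mathcal K\times\mathcal K\times\mathcal Z$. If $\mathcal Z$ covers $p\times q$ and $8\eta\le M\min\{p,q\}$, then $\varrho(p,M,q)\le256r$.

*Proof:* We free the three arguments in turn. A linear preimage of a subspace has no larger codimension, and a surjective linear map has a linear right inverse.

First let $\mathbf P,\mathbf J$ realize the covering, and substitute $\mathbf B=\mathbf B_1\mathbf J^t$ and $\mathbf C=\mathbf C_1\mathbf P$. The form becomes $\mathrm{tr}(\mathbf B_1^t\mathbf C_1\mathbf Z_1)$, where $\mathbf Z_1=\mathbf P\mathbf Z\mathbf J$ is an unrestricted $p\times q$ matrix. The matrices $\mathbf B_1$ and $\mathbf C_1$ range over subspaces of $\mathbb R^{M\times q}$ and $\mathbb R^{M\times p}$ of codimension at most $\eta$.

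Since $\eta\le Mq/2$, Lemma 4(i) shows that the space of $\mathbf B_1$ covers $M_1\times\lceil q/4\rceil$, where $M_1=\lceil M/4\rceil$. Let $\mathbf P_1,\mathbf J_1$ realize this, and substitute $\mathbf C_1=\mathbf P_1^t\mathbf C_2$ and $\mathbf Z_1=\mathbf Z_2\mathbf J_1^t$. We obtain $\mathrm{tr}(\mathbf B_2^t\mathbf C_2\mathbf Z_2)$, where $\mathbf B_2=\mathbf P_1\mathbf B_1\mathbf J_1$ and $\mathbf Z_2$ are unrestricted.

Since $\eta\le M_1p/2$, the space of $\mathbf C_2$ covers $\lceil M_1/4\rceil\times\lceil p/4\rceil$, by some $\mathbf P_2,\mathbf J_2$. Substitute $\mathbf B_2=\mathbf P_2^t\mathbf B_3$ and $\mathbf Z_2=\mathbf J_2\mathbf Z_3$. We obtain $\mathrm{tr}(\mathbf B_3^t\mathbf C_3\mathbf Z_3)$, where $\mathbf C_3=\mathbf P_2\mathbf C_2\mathbf J_2$ and all three arguments are unrestricted.

Hence $\varrho(\lceil p/4\rceil,\lceil M/16\rceil,\lceil q/4\rceil)\le r$. The claim follows from submultiplicativity and $\varrho(4,16,4)\le256$. ∎

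*Proof of Theorem 1:* Put $\ell=1+\ln(L^2/K)$ and $M=\lfloor N/8\rfloor$. Then

$$M\ge N/16\ge L/8,\qquad 2M\le N-L-T.$$

*1) The second derivative has small rank.* By A3, a fixed sequence of operations computes $F$ near $\mathbf U$. For an operation $\phi(u,v)$, the chain rule gives the second derivative

$$\phi_uu''+\phi_vv''+(u',v')\,\nabla^2\phi\,(u',v')^t.$$

The last term is a bilinear form of rank at most two, and it vanishes for affine operations. By induction, each entry of $F''$ is a linear combination of the same $S$ or fewer such forms. Thus the trilinear form $\langle\mathbf X,F''[\boldsymbol\Delta_1,\boldsymbol\Delta_2]\rangle$ has rank at most $2S$.

Whenever Lemma 5 applies with $r=2S$, it yields $\varrho(p,N,q)\le16\varrho(p,M,q)\le2^{13}S$. By (7), we then have $pq\le K$.

*2) Two identities.* By A2 and A3, for orthonormal $\mathbf U_0$ near $\mathbf U$ we have

$$F(\mathbf U_0)=\mathbf U_0H(\mathbf U_0)+\mathbf YG(\mathbf U_0).\tag{11}$$

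The coefficients $H,G$ are analytic, because they are obtained by applying the pseudoinverse of $[\mathbf U_0\ \mathbf Y]$ to $F(\mathbf U_0)$. Let $\mathbf F,\mathbf H,\mathbf G$ be the values of $F,H,G$ at $\mathbf U$.

Choose an orthonormal $\mathbf V=[\mathbf V_1\ \mathbf V_2]$ orthogonal to $\mathbf U$ and $\mathbf Y$, with $M$ columns in each block. For $\mathbf B\in\mathbb R^{2M\times L}$, the matrix

$$\mathbf U_{\mathbf B}=(\mathbf U+\mathbf V\mathbf B)(\mathbf I+\mathbf B^t\mathbf B)^{-1/2}=\mathbf U+\mathbf V\mathbf B-\tfrac12\mathbf U\mathbf B^t\mathbf B+O(\|\mathbf B\|^3)$$

is orthonormal, and

$$F(\mathbf U_{\mathbf B})=\mathbf F+F'[\mathbf V\mathbf B]+\tfrac12F''[\mathbf V\mathbf B,\mathbf V\mathbf B]-\tfrac12F'[\mathbf U\mathbf B^t\mathbf B]+O(\|\mathbf B\|^3).\tag{12}$$

Let $\dot H(\mathbf B)$ and $\dot G(\mathbf B)$ be the linear terms of $H(\mathbf U_{\mathbf B})$ and $G(\mathbf U_{\mathbf B})$. The linear terms in (11) give

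$$F'[\mathbf V\mathbf B]=\mathbf V\mathbf B\mathbf H+\mathbf U\dot H(\mathbf B)+\mathbf Y\dot G(\mathbf B).\tag{13}$$

Equation (11) also gives $\mathbf V^tF(\mathbf U_{\mathbf B})=\mathbf B\mathbf H+\mathbf B\dot H(\mathbf B)+O(\|\mathbf B\|^3)$. Comparing with (12), we obtain the first identity,

$$\mathbf V^tF''[\mathbf V\mathbf B,\mathbf V\mathbf B]=2\mathbf B\dot H(\mathbf B)+\mathbf V^tF'[\mathbf U\mathbf B^t\mathbf B].\tag{14}$$

By A1, the quadratic term of $F(\mathbf U_{\mathbf B})^tF(\mathbf U_{\mathbf B})$ vanishes. With (2) and (12), this is the second identity,

$$\mathrm{sym}\{\mathbf F^tF''[\mathbf V\mathbf B,\mathbf V\mathbf B]\}=\Lambda(\mathbf B^t\mathbf B)-F'[\mathbf V\mathbf B]^tF'[\mathbf V\mathbf B].\tag{15}$$

*3) The change of basis has few degrees of freedom.* From here on $\mathbf B,\mathbf C,\mathbf D$ are $M\times L$ matrices. Let $\dot H_2,\dot G_2$ be the restrictions of $\dot H,\dot G$ to the lower block.

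Polarize (14) at the pair $\binom{\mathbf C}{\mathbf 0},\binom{\mathbf 0}{\mathbf D}$. The last term disappears, since these two matrices occupy disjoint rows. The upper block of the result is

$$\mathbf V_1^tF''[\mathbf V_1\mathbf C,\mathbf V_2\mathbf D]=\mathbf C\,\dot H_2(\mathbf D).$$

Take the inner product with $\mathbf B$. It follows that $\mathrm{tr}(\mathbf B^t\mathbf C\mathbf Z)$ has rank at most $2S$ when $\mathbf B,\mathbf C$ are unrestricted and $\mathbf Z$ lies in the range of $\dot H_2$. By Lemma 5 with $\eta=0$, every rectangle covered by this range has area at most $K$. Lemma 4(ii) then gives $\operatorname{rank}\dot H_2\le K\ell$.

Since $\dot G_2$ has $TL$ entries, the space $\mathcal K=\ker\dot H_2\cap\ker\dot G_2$ has codimension at most $\eta=2K\ell$.

*4) The correction has small rank.* Put $\Xi(\mathcal E)=\Lambda(\mathcal E)-\mathbf H^t\mathcal E\mathbf H$. For $\mathbf B\in\mathcal K$, (13) reads $F'[\mathbf V_2\mathbf B]=\mathbf V_2\mathbf B\mathbf H$. Polarizing (15) on $\mathcal K$ therefore gives

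$$\mathrm{sym}\{\mathbf F^tF''[\mathbf V_2\mathbf B,\mathbf V_2\mathbf C]\}=\Xi(\mathrm{sym}\{\mathbf B^t\mathbf C\}),\qquad\mathbf B,\mathbf C\in\mathcal K.$$

The inner product of the right side with a symmetric $\mathbf X$ is $\mathrm{tr}(\mathbf B^t\mathbf C\,\Xi^*(\mathbf X))$, where $\Xi^*$ is the adjoint. Hence $\mathrm{tr}(\mathbf B^t\mathbf C\mathbf Z)$ has rank at most $2S$ on $\mathcal K\times\mathcal K\times\operatorname{range}\Xi^*$.

Let the range of $\Xi^*$ cover $p\times q$. If $8\eta\le M\min\{p,q\}$, Lemma 5 gives $pq\le K$. Otherwise

$$pq\le L\min\{p,q\}<8\eta L/M\le128K\ell.$$

Lemma 4(ii) now gives $\operatorname{rank}\Xi\le128K\ell^2$.

*5) Replacing $\mathbf H$ by an orthogonal matrix.* Since $\mathbf F=\mathbf U\mathbf H+\mathbf Y\mathbf G$ is orthonormal, $\mathbf H$ is an isometry on $\ker\mathbf G$, which has codimension at most $T$. Extend this isometry to an orthogonal matrix $\mathbf O$. As a bilinear form, $\mathbf H^t\mathcal E\mathbf H-\mathbf O^t\mathcal E\mathbf O$ vanishes on $\ker\mathbf G\times\ker\mathbf G$. The symmetric forms with this property make up a space of dimension at most $TL\le K$. The total rank is thus at most $129K\ell^2$. ∎

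## Appendix II: Proof of Lemma 2 and Theorem 2

*Proof of Lemma 2:* Being convex and homogeneous, $\omega(\cdot,\cdot,\cdot)$ is subadditive. Hence $\kappa+1\le f(1)\le\omega+\kappa-1$, and $f(1)=\omega$ when $\kappa=1$. This proves the claims about $\gamma$.

Since $f(0)=\kappa$, convexity gives $f(s)\le\kappa+s(1+\gamma)$. Thus $a\ge1/(1+\gamma)\ge1/2$, which proves the upper bound in (6).

If $a=1$, then $\gamma=\beta=0$. Otherwise put $\lambda=(1-a)/(\kappa-a)\in(0,1]$, so that

$$(1,\kappa,1)=(1-\lambda)(a,\kappa,a)+\lambda\kappa(1,1,1).$$

Adding the three cyclic permutations of $(a,\kappa,a)$ gives $3f(a)\ge(\kappa+2a)\omega$. Therefore

$$\gamma\le f(1)-f(a)\le\lambda(\kappa\omega-f(a))\le\tfrac23\omega(1-a)=\omega\beta/3.\qquad∎$$

*Proof of Theorem 2:* We use two observations. First, if $\Lambda$ differs from an isometry by an operator of rank $r$, it preserves norms on a subspace of dimension $d-r$. Hence

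$$g\ge1-r/d\ge1-2r/L^2.\tag{16}$$

Second, Lemma 1 gives $\varrho((pq)^m,N^{2m},(pq)^m)\le\varrho(p,N,q)^{2m}$. Take logarithms to base $L^{2m}$ and let $m\to\infty$. When $N\ge L^\kappa$, this yields

$$\varrho(p,N,q)\ge L^{f(s)}\quad\text{whenever }pq\ge L^{2s}.\tag{17}$$

(a) Write $\varrho_0=\varrho(L,N,L)$ and suppose that $WT<2^{-32}\varrho_0$. Since $\varrho_0\le NL^2$ and $W\ge NL$, we have $T<2^{-32}L$. Take $K=2^{-17}L^2$, so that $K\ge TL$. Splitting a product into blocks gives

$$\varrho_0\le\lceil L/p\rceil\lceil L/q\rceil\varrho(p,N,q)\le\frac{4L^2}{pq}\varrho(p,N,q).$$

For $pq>K$ it follows that $\varrho(p,N,q)>2^{-19}\varrho_0>2^{13}WT$. Theorem 1 applies with $S=WT$, and (16) gives

$$g\ge1-258\cdot2^{-17}(1+17\ln2)^2>1/2.$$

This proves (8). By (17), $\varrho_0\ge L^{\kappa+1+\gamma}$, which gives $T=\Omega(L^\gamma)$ when $W=O(NL)$.

(b) There is nothing to prove if $a=1$. Otherwise fix $s\in(a,1]$ and take $K=L^{2s}\ge L$. Since $f(s)>\kappa+1$, (17) implies (7) with $S=W$ for large $L$.

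Apply Theorem 1 to each single step. Every $\Lambda_n$ differs from an isometry by rank at most $129L^{2s}(1+2\ln L)^2$. By telescoping, $\Lambda=\Lambda_T\cdots\Lambda_1$ differs from an isometry by at most $T$ times this rank. By (16), $g\le1/2$ requires

$$T\ge\frac{L^{2-2s}}{516(1+2\ln L)^2}.\tag{18}$$

Since $s$ can be arbitrarily close to $a$, the claim follows.

(c) We may assume $T\le L/2$, as otherwise (8) is immediate. Within the open set, choose a ball on which $[\mathbf U_0\ \mathbf Y]$ has full column rank. Follow the program on this ball. At each comparison, the tested difference either vanishes identically or has a constant nonzero sign on a smaller ball, to which we pass. After finitely many steps we have a ball on which all comparisons are constant.

Write a point of this ball as $\mathbf U\mathbf A$, with $\mathbf U$ orthonormal and $\mathbf A$ invertible. The map $\mathbf U_0\mapsto F(\mathbf U_0\mathbf A)$ uses at most $WT$ nonlinear operations. It satisfies A1–A3 near $\mathbf U$, which is all that Appendix I requires. All its values there are orthonormal, so $g=0$. The argument of (a) now gives (8). ∎

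## Appendix III: Proof of Lemma 3 and Theorems 3–5

*Proof of Lemma 3:* Our step size assumption gives $\vartheta>0$, and Step 4 keeps $w>\vartheta$. The update is therefore defined. In terms of the input columns, put $\mathbf t_j=\mathbf u_j+\nu r_j\mathbf y$. Then

$$\mathbf t_i^t\mathbf t_j=\mathbf u_i^t\mathbf u_j+\delta r_ir_j.\tag{19}$$

Call an index *accepted* if Step 4 does not reset it. Just before column $j$ is processed, induction gives

$$w=1+\delta\sum r_i^2,\qquad\mathbf x=\nu w\mathbf y-\delta\mathbf v,\qquad\mathbf v=\sum r_i\mathbf t_i,$$

where the sums run over accepted $i<j$. The new column is thus $\sqrt{w/w'}\,\mathbf z_j$, with $\mathbf z_j=\mathbf t_j-(\delta r_j/w)\mathbf v$. This proves the triangular form.

Assume $\mathcal P(m,m')$. Bessel's inequality gives $\sum_{i\le m}r_i^2\le\|\mathbf y\|^2$, and we have $1+\delta\|\mathbf y\|^2=(1+\nu\|\mathbf y\|^2)^2$. Hence $w'\ge2\vartheta$ for all $j\le m$, and these indices are accepted.

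For $i\le m$ and $i<j\le m'$, (19) gives $\mathbf t_i^t\mathbf v=r_iw$, so $\mathbf t_i^t\mathbf z_j=0$. Since $\mathbf z_i$ is a combination of $\mathbf t_1,\dots,\mathbf t_i$, we obtain $\mathbf z_i^t\mathbf z_j=0$.

For $j\le m$ we also have $\mathbf t_j^t\mathbf v=r_j(w-1)$. Therefore

$$\|\mathbf z_j\|^2=\mathbf t_j^t\mathbf z_j=1+\delta r_j^2/w=w'/w,$$

and the first $m$ new columns have unit norm. ∎

*Proof of Theorem 3:* Each task multiplies the estimate on the right by an upper triangular matrix with positive diagonal. Each $\mathbf I+\nu_n\mathbf y_n\mathbf y_n^t$ is invertible. By Lemma 3 and the uniqueness of the QR factorization, $\mathbf U_n$ has full rank and $\mathrm{GS}\{\mathbf U_n\}=\mathbf Q_n$ for all $n\ge1$.

Let $m_j$ be the number of columns in the first $j$ blocks. We claim that $\mathcal P(m_{j-1},m_{j-1})$ and $\mathcal P(m_i,m_j)$ hold after task $(i,j)$ of a sweep. This follows by induction along the sweep.

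- For $i<j$, the task makes block $j$ orthogonal to the orthonormal block $i$. Block $j$ stays orthogonal to the blocks before $i$, because block $i$ is orthogonal to them.
- Task $(j,j)$ orthonormalizes block $j$ without changing its span.
- The intervening updates preserve both properties, by Lemma 3.

After a complete sweep the estimate is orthonormal and so equals $\mathbf Q_n$. Later updates keep it orthonormal, and later tasks leave it unchanged. Any interval as long as two sweeps contains a complete sweep, which handles an overwrite.

A1 and A2 follow from the same facts. At an orthonormal input, the comparisons in Step 4 are strict because $w'\ge2\vartheta$. The tasks need no comparisons.

For (a), a sweep has $L(L+1)/2$ tasks, each with at most $2N$ multiplications. Adding the cost of TRI gives the stated counts.

For (b), fix $s\in(0,a)$ and take $b=\lceil L^s\rceil$. Convexity and $f(0)=\kappa$ give $f(s)<\kappa+1$. By Lemma 1, a product with dimensions $b,N,b$, in any order, costs $O(NL)$. A task with $i<j$ needs two such products and a subtraction.

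A task with $i=j$ forms the Gram matrix of the block and multiplies the block by its inverse Cholesky factor. For a positive definite matrix $\left[\begin{smallmatrix}\mathbf A&\mathbf B\\\mathbf B^t&\mathbf D\end{smallmatrix}\right]$, this factor is

$$\begin{bmatrix}\mathbf X_1&-\mathbf X_1\mathbf C\mathbf X_2\\\mathbf 0&\mathbf X_2\end{bmatrix},\qquad\mathbf C=\mathbf X_1^t\mathbf B,$$

where $\mathbf X_1$ and $\mathbf X_2$ are the inverse Cholesky factors of $\mathbf A$ and $\mathbf D-\mathbf C^t\mathbf C$. The recursion costs $O(b^{\omega+\epsilon'})$ for any $\epsilon'>0$. This is $O(NL)$ for small $\epsilon'$, because $s\omega\le f(s)$.

A sweep has $O(L^{2-2s})$ tasks. It remains to choose $s\ge a-\epsilon/2$. ∎

*Proof of Theorem 4:* With $b=L$, the method just described computes GS in $O(L^{f(1)+\epsilon})$ operations and without comparisons. Split it into $\tau=O(L^{\gamma+\epsilon})$ portions of $O(NL)$ operations each. Every sample then costs at most one portion, three calls of TRI and $O(NL)$ copying.

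At time $\tau+j$ of a cycle, the copy receives samples $2j-1$ and $2j$. These are available because $j\le\tau$. By Lemma 3, TRI performs exactly (1) on an orthonormal input. The copy therefore equals $\mathbf Q_{2\tau}$ at the end of the first cycle, and all later estimates equal $\mathbf Q_n$.

If $\mathbf U_0$ is orthonormal, then $\mathbf U_n=\mathbf Q_n$ from the start and all comparisons are strict. This gives the remaining claims. ∎

*Proof of Theorem 5:* By (10),

$$\mathbb E\|\mathcal E_n\|_{\rm F}^2=\sigma^2\sum_{j=0}^{n-1}g_{n,j},$$

where $g_{n,j}$ is the gain of $\Lambda_n\cdots\Lambda_{n-j+1}$ and $g_{n,0}=1$. If $a=1$, the first term proves the lower bound. Otherwise $g_{n,j}>1/2$ for every $j$ smaller than the right side of (18), and the lower bound follows by summation.

For the upper bound, consider TRI near an orthonormal input. All indices are accepted, so $\mathbf H$ depends only on $\mathbf r$ and $\delta$. The calculation in the proof of Lemma 3, with the inner products (19) replaced by the entries of $\mathbf I+\delta\mathbf r\mathbf r^t$, gives $\mathbf H^t(\mathbf I+\delta\mathbf r\mathbf r^t)\mathbf H=\mathbf I$. Thus TRI maps $\mathcal E$ to $\mathbf H^t\mathcal E\mathbf H$.

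At an orthonormal input we have $\|\mathbf H\|_2\le1$ in the signal case and $\|\mathbf H\|_2\le(1-\mu_n\|\mathbf y_n\|^2)^{-1}$ in the noise case. To first order, task $(i,j)$ sets blocks $(i,j)$ and $(j,i)$ of $\mathcal E$ to zero and leaves the others unchanged. It therefore cannot increase the norm.

By Theorem 3, $g_{n,j}=0$ for $j\ge2T$. For $j<2T$ we have $g_{n,j}\le1$ in the signal case and $g_{n,j}\le(1-1/(2T))^{-8T}\le2^8$ in the noise case. Summing over $j$ completes the proof. ∎
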